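# Model Consistency of Early-Stopped Dual Ascent for Gaussian Deconvolution of Positive Spikes in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative regularization is model consistent when an early-stopped iterate has the same low-complexity structure as the ground truth. The known guarantees are finite dimensional and assume a nondegeneracy or irrepresentability condition. We prove model consistency without such a condition for an infinite dimensional problem: recovering $N$ spikes on the line, with arbitrary positions $x_j$ and amplitudes $a_j>0$, from their Gaussian blur with noise of $L^2$ norm at most $\delta$. The method is dual ascent (Bregman iteration) over nonnegative measures. No iterate has more than $N$ atoms while the sum of the step sizes is at most $e^{-13N}/\delta$. Under a mild condition on the steps, the discrepancy principle with any parameter $\tau>1$ returns exactly $N$ atoms whenever

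$$0<\delta\le \frac{\tau-1}{\tau^2}\,e^{-65N}\sigma,\qquad \sigma=\min_j\, a_j\prod_{l\ne j}\min\Big\{1,\frac{|x_j-x_l|^2}{N}\Big\}.$$

For $\delta\ge e^{2N}\sigma$ the data need not determine $N$. The threshold is therefore optimal for every individual signal, up to a factor exponential in $N$. Variational regularization with the same discrepancy rule can fail at arbitrarily small noise. The guarantees extend to finitely many Fourier coefficients, given a Gaussian weighting and a cut-off frequency of at least 40 times a known bound on $N$.

**Key words.** linear inverse problems, iterative regularization, Bregman iteration, model consistency, super-resolution.

**AMS subject classifications.** 47A52 · 65J20 · 65K10 · 42A70

## 1 Introduction

In microscopy, spectroscopy and astronomy, the unknown is often a finite collection of point sources,

$$w^\dagger=\sum_{j=1}^N a_j\boldsymbol\delta_{x_j},\qquad a_j>0,\quad x_1,\dots,x_N \text{ distinct},\quad N\ge1,$$

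where $\boldsymbol\delta_x$ is the Dirac mass at $x$. It is observed through a smoothing linear operator,

$$y_\delta=Xw^\dagger+\varepsilon,\qquad \|\varepsilon\|\le\delta .$$

Our main example is convolution with $(4/\pi)^{1/4}e^{-2x^2}$, with values in $L^2(\mathbb R)$. The positions are not restricted to a grid, and they may be much closer together than the width of the kernel.

### 1.1 Regularization

The natural regularizer is the total mass $R(w)$ on the cone $\mathcal M_+$ of finite nonnegative measures. Variational regularization gives the nonnegative Beurling Lasso,

$$\min_{w\in\mathcal M_+}\ R(w)+\frac1{2\lambda}\|Xw-y_\delta\|^2. \tag{$P_{\lambda,\delta}$}$$

Iterative regularization instead runs an algorithm for minimizing $R$ subject to $Xw=y_\delta$, and stops it early. We use projected gradient ascent on the dual problem, which is the Bregman iteration of [3]. It is the counterpart of the dual gradient descent in [1] without the added quadratic penalty, which would be infinite on Dirac masses.

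### 1.2 Model consistency

The model of $w^\dagger$ is the manifold $\mathcal M_{w^\dagger}$ of nonnegative measures with exactly $N$ atoms. A model consistent reconstruction counts the sources correctly. Error bounds alone do not give this, since an atom can be split in two with an arbitrarily small change of the data.

We show that the admissible noise level is governed by

$$\sigma=\min_{j}\ a_j\prod_{l\ne j}\min\Big\{1,\frac{|x_j-x_l|^2}{N}\Big\}.$$

For widely separated spikes, $\sigma$ is the smallest amplitude. For fixed $N$ and a cluster with unit amplitudes and spacing $\Delta\to0$, it is of order $\Delta^{2N-2}$.

### 1.3 Related work

**Iterative regularization.** Error estimates and the discrepancy principle for Bregman iteration are studied in [3, 4, 5]. For the $\ell_1$-norm, sign consistency under an irrepresentable condition is proved in [6]. Stopping certificates for solvers of penalized problems, including problems over measures, are given in [7].

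Our starting point is the work of Gao, Molinari, Villa and Liang [1]. They prove model consistency of dual gradient descent for partly smooth regularizers in finite dimension, in parallel with the variational theory of [2]. Their theorem assumes that the limit of the noiseless dual iterates is nondegenerate, and it uses an a priori stopping time. They also point out that their proof gives no value for the admissible noise level.

**Model consistency for spikes.** Duval and Peyré [8] show that the Beurling Lasso returns $N$ atoms at small noise under a nondegenerate source condition. Duval [9] verifies this condition without separation for Gaussian and Laplace kernels. The closest quantitative result is due to Denoyelle, Duval and Peyré [10]. It treats one shrinking cluster of fixed shape, for a class of kernels containing the Gaussian, and requires $\delta\lesssim\lambda\lesssim\Delta^{2N-1}$. Exact and stable recovery of positive sources are studied in [11, 12, 13].

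**Resolution limits.** For a cluster, the exponent $2N-2$ for detecting the number of sources was identified by Liu and Zhang [14], who attain it by thresholding singular values. Estimating all parameters requires the exponent $2N-1$ [14, 15].

### 1.4 Contribution of this work

We consider positive spikes in one dimension, observed through Gaussian blur, or through Gaussian-weighted Fourier data satisfying assumption (A) below. Write $K=e^{13N}$, and let $t_k$ be the sum of the first $k$ step sizes.

- Every iterate with $t_k\delta\le1/K$ has at most $N$ atoms. It has exactly $N$ if also $t_k\ge K/\sigma$ (Theorem 4.2). No separation or source condition is assumed.
- Suppose the first step is at most $1/\|y_\delta\|$, each later step at most doubles $t_k$, and $t_k\to\infty$. Then the discrepancy principle is model consistent for $0<\delta\le(\tau-1)\sigma/(\tau^2K^5)$, and it locates the spikes to within $K\tau\delta/\sigma$ (Theorem 5.2). For Gaussian blur, the method uses neither $N$ nor $\sigma$.
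- For $\delta\ge e^{2N}\sigma$, some admissible data are the exact data of fewer spikes (Proposition 6.1). So the threshold is optimal for each signal up to a factor exponential in $N$.
- The solutions of $(P_{\lambda,\delta})$ have $N$ atoms for $K\delta\le\lambda\le\sigma/K$ (Corollary 4.3). For counting atoms under Gaussian blur, this improves the exponent of [10] from $2N-1$ to $2N-2$ and covers all configurations. However, for every $\tau$ there is a signal on which $(P_{\lambda,\delta})$ with the discrepancy rule fails at arbitrarily small noise (Proposition 6.3).

The proofs use classical tools: zero counting for Gaussian sums [16], Turán's extrapolation method [17], and the signal subspace of Prony-type methods [18]. The main new step is a version of the zero count that tolerates noise, uniformly over all positions, amplitudes and earlier iterates.

**Paper organization.** Section 2 fixes the setting and proves the analytic estimates. Section 3 describes the algorithm. Section 4 proves model consistency on an explicit interval of stopping times, and Section 5 treats the discrepancy principle. Section 6 contains the lower bound and two examples.

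## 2 Mathematical background

### 2.1 Notation and definitions

We treat the line and the circle together.

- On $\mathbb G=\mathbb R$, the frequency set is $\Gamma=\mathbb R$, $d\omega$ is Lebesgue measure, and $h=0$.
- On $\mathbb G=\mathbb R/(2\pi/h)\mathbb Z$, the frequency set is $\Gamma=h\mathbb Z$, and $d\omega$ is $h$ times counting measure.

The distance in $\mathbb G$ is written $|x-x'|$, and $d_H$ is the Hausdorff distance.

Let $\varrho$ and $\varrho_0$ be the probability measures on $\Gamma$ with densities proportional to $e^{-\omega^2/4}$ and $e^{-\omega^2/2}$. For $c>0$, Poisson summation gives

$$\int_\Gamma e^{-c(\omega-a)^2}d\omega=\sqrt{\pi/c}\,\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2/(ch^2)}\cos(2\pi la/h)\Big),\tag{2.1}$$

where the sum is absent on the line. This is largest at $a=0$, so completing the square yields

$$\int e^{a\omega}d\varrho\le e^{a^2},\qquad \int e^{a\omega}d\varrho_0\le e^{a^2/2}\qquad(a\in\mathbb R).\tag{2.2}$$

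Let $\mathcal H$ be the real Hilbert space of functions $v\in L^2(\varrho;\mathbb C)$ with $v(-\omega)=\overline{v(\omega)}$. Put $\varphi(x)=(\omega\mapsto e^{-i\omega x})$, a unit vector of $\mathcal H$. For a finite signed measure $\nu$, put $\Phi\nu=\hat\nu=\int\varphi\,d\nu$. The function $\Phi^*v(x)=\int v(\omega)e^{i\omega x}d\varrho$ extends to an entire function, and (2.2) gives

$$|\Phi^*v(\zeta)|\le\|v\|\,e^{2(\operatorname{Im}\zeta)^2}.\tag{2.3}$$

Fix $\Omega\in(0,\infty]$. The data space $\mathcal Y$ consists of the elements of $\mathcal H$ that vanish for $|\omega|>\Omega$, and the forward operator is

$$X\nu=\mathbf 1_{[-\Omega,\Omega]}\,\hat\nu .$$

The noise lies in $\mathcal Y$, and $X^*=\Phi^*$ on $\mathcal Y$. Throughout the paper we assume

$$h\le N^{-1/2},\qquad \Omega\ge40\sqrt N.\tag{A}$$

For $\mathbb G=\mathbb R$ and $\Omega=\infty$, (A) holds for every $N$. By Plancherel's theorem, this case is isometric to the Gaussian blur of Section 1.

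We use three classical facts.

- **(F1)** A nonzero function $\sum_jp_j(x)e^{c_jx}$, with real polynomials $p_j$ and distinct real $c_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros, counted with multiplicity [19, Part V, Problem 75].
- **(F2)** If an entire function $F$ is bounded by $B$ on $|\zeta|\le r$ and vanishes at $z_1,\dots,z_m$, listed with multiplicity, then $|F(0)|\le B\prod_l\min\{1,|z_l|/r\}$. This is Jensen's inequality.
- **(F3)** Let $w\ge0$ have $m+1$ atoms in $\mathbb R$. Its Gauss quadrature $w'\ge0$ has $m$ atoms, and for real $g\in C^{2m}$ and every monic polynomial $q$ of degree $m$,
$$\Big|\int g\,d(w-w')\Big|\le\frac{\sup|g^{(2m)}|}{(2m)!}\int q^2dw .$$
See [20, §1.4]. For $m=0$, take $w'=0$.

### 2.2 Extrapolation from low frequencies

Let $\mathcal N$ be the set of finite signed measures that are nonpositive outside $\{x_1,\dots,x_N\}$. It contains $tw^\dagger-w$ for all $t\ge0$ and $w\in\mathcal M_+$. We also consider the elements of $\mathcal H$ of the form

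$$u=\sum_{j=1}^{N+1}\alpha_j\varphi(z_j)+\sum_{j=1}^N\beta_j\varphi'(z_j),\qquad \alpha_j,\beta_j\in\mathbb R.\tag{2.4}$$

The next lemma is an inequality of Turán type for both classes.

**Lemma 2.1.** *For each $\omega\in\Gamma$ there is a set $\Sigma_\omega\subset\Gamma\cap[-2\sqrt N,2\sqrt N]$ of at most $4N+2$ points such that*

$$|u(\omega)|\le3^{N+2\sqrt N|\omega|}\max_{\Sigma_\omega}|u|$$

*for every $u$ of the form (2.4) and every $u=\hat\nu$ with $\nu\in\mathcal N$.*

*Proof.* By symmetry, assume $\omega\ge0$. By (A) there is $\xi\in\Gamma$ with $\frac12N^{-1/2}\le\xi\le N^{-1/2}$. Write $\omega=\omega_0+M\xi$, where $0\le\omega_0<\xi$ and $M\le2\sqrt N\omega$ is a nonnegative integer. Set

$$\Sigma_\omega=\{j\xi,\ \omega_0+j\xi:\ |j|\le N\},\qquad B=\max_{\Sigma_\omega}|u|.$$

Let $Su=u(\cdot+\xi)$. Let $\zeta_1,\dots,\zeta_{2N}$ list twice each of the numbers $e^{-i\xi z_j}$, $j\le N$, in the first case, and each of the numbers $e^{-i\xi x_j}$ in the second. Define $u_0=u$ and $u_l=(S-\zeta_l)u_{l-1}$.

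In the first case $u_{2N}$ is a multiple of $\varphi(z_{N+1})$, so it has constant modulus. In the second case, the identity $(\zeta-\zeta')^2=-\zeta\zeta'|\zeta-\zeta'|^2$ for unimodular numbers gives

$$|u_{2N}(\omega')|=\Big|\int e^{-i(\omega'+N\xi)x}\prod_{j=1}^N|e^{-i\xi x}-e^{-i\xi x_j}|^2\,d\nu(x)\Big|.$$

The product times $\nu$ is a nonpositive measure. Hence, in both cases, $|u_{2N}|\le|u_{2N}(-N\xi)|\le2^{2N}B$ on $\Gamma$.

We claim that $|u_l(\omega_0+(j-N)\xi)|\le2^l3^jB$ for $j\ge0$ and $0\le l\le2N$. This is clear for $j=0$, and it has just been shown for $l=2N$. The other cases follow by induction on $j$ from $Su_l=\zeta_{l+1}u_l+u_{l+1}$. Now take $l=0$ and $j=M+N$. ∎

**Lemma 2.2.** *For every $\nu\in\mathcal N$, we have $\|\Phi\nu-X\nu\|\le e^{-30N}\|X\nu\|$.*

*Proof.* Assume $\Omega<\infty$. Let $\Lambda(\xi)=(1-|\xi|)_+$ and $\chi(x)=\int_\Gamma\Lambda(\xi)e^{i\xi x}d\xi$. This is the Fejér kernel or its periodization, so $\chi\ge0$. Thus $\nu_s=\chi(\cdot-s)\nu$ belongs to $\mathcal N$ for each $s\in\mathbb G$. By Plancherel's theorem,

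$$J(\omega):=\frac1{2\pi}\int_{\mathbb G}|\hat\nu_s(\omega)|^2ds=\int_\Gamma\Lambda(\xi)^2|\hat\nu(\omega-\xi)|^2d\xi .$$

Apply Lemma 2.1 to $\hat\nu_s$, square, bound the maximum by the sum, and integrate in $s$. This gives

$$J(\omega)\le(4N+2)\,9^{N+2\sqrt N|\omega|}\int_{|\omega'|\le3\sqrt N}|\hat\nu(\omega')|^2d\omega' .$$

Since $\Lambda^2$ is convex on $[0,\infty)$, the trapezoidal rule shows that $\int_\Gamma\Lambda^2\ge2/3$. By Fubini's theorem,

$$\int_{|\omega|>\Omega}|\hat\nu|^2e^{-\omega^2/4}d\omega\le\frac32\int_{|\omega|>\Omega-1}J(\omega)e^{-(|\omega|-1)^2/4}d\omega .$$

For $|\omega|\ge39\sqrt N$ we have

$$9^{2\sqrt N|\omega|}e^{-(|\omega|-1)^2/4}\le e^{-\omega^2/9}\le e^{-84N-|\omega|}.$$

Also $\int_\Gamma e^{-|\omega|}d\omega\le3$, and $e^{-\omega^2/4}\ge e^{-9N/4}$ for $|\omega|\le3\sqrt N$. Combining these estimates,

$$\|\Phi\nu-X\nu\|^2\le\tfrac92(4N+2)\,9^Ne^{9N/4}e^{-84N}\|X\nu\|^2\le e^{-60N}\|X\nu\|^2.\qquad∎$$

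### 2.3 Geometry of the model

We now represent measures by operators, so that the number of atoms becomes a rank. Let $\psi(x)=(\omega\mapsto e^{-i\omega x})$, regarded as a unit vector of $L^2(\varrho_0;\mathbb C)$, and put

$$A_\nu=\int\psi(x)\otimes\psi(x)\,d\nu(x).$$

Its Hilbert–Schmidt norm satisfies $\|A_\nu\|_{\rm HS}^2=\int|\hat\nu|^2d(\varrho_0*\varrho_0)$. The density of $\varrho_0*\varrho_0$ with respect to $\varrho$ is proportional to $\int_\Gamma e^{-(\xi-\omega/2)^2}d\xi$. Both are probability measures, so by (2.1) and $h\le1$ this density is at most $1.001$. Lemma 2.2 then gives

$$\|A_\nu\|_{\rm HS}\le\sqrt2\,\|X\nu\|\qquad(\nu\in\mathcal N).\tag{2.5}$$

For a finite set $Z\subset\mathbb G$, let $P_Z$ be the orthogonal projector onto the span of $\psi(Z)$. Define

$$D_Z(x)=\|(\mathrm{Id}-P_Z)\psi(x)\|^2,\qquad Q_Z(x)=\prod_{z\in Z}\min\{1,|x-z|^2/N\}.$$

**Lemma 2.3.** *Let $Z$ have at most $N$ points.*

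*i) We have $e^{-5N}Q_Z\le D_Z\le e^{2N}Q_Z$.*

*ii) If $f=1-\Phi^*v$ is nonnegative and vanishes on $Z$, then $f\le(1+\|v\|)e^{7N}D_Z$.*

*Proof.* By translation it suffices to consider $x=0\notin Z$. On the circle, represent $Z$ in $[-\pi/h,\pi/h]$. The number $D_Z(0)$ is the maximum of $|U(0)|^2$ over the functions

$$U(x)=\int c(\omega)e^{i\omega x}d\varrho_0,\qquad\|c\|_{L^2(\varrho_0)}\le1,\qquad U|_Z=0 .$$

By (2.2), $|U(\zeta)|\le e^{(\operatorname{Im}\zeta)^2}$. Applying (F2) with $r=\sqrt N$ gives the upper bound in i).

For the lower bound, let $m_z=\min\{N^{-1/2},\pi/|z|\}$. Since $m_z\ge h$, we can choose $\xi_z\in\Gamma\cap[m_z/2,m_z]$. Put

$$U(x)=\kappa_0(x)\prod_{z\in Z}(e^{i\xi_zx}-e^{i\xi_zz}),\qquad\kappa_0(x)=\int e^{i\omega x}d\varrho_0 .$$

From $|1-e^{i\xi_zz}|\ge\frac2\pi\xi_z|z|$ we obtain $|U(0)|^2\ge\pi^{-2N}Q_Z(0)$.

The function $U$ is a sum of at most $2^N$ unimodular multiples of $e^{iax}\kappa_0(x)$, with $a\in\Gamma\cap[0,\sqrt N]$. Such a term corresponds to $c(\omega)=e^{a\omega-a^2/2}$, whose norm is at most $e^{N/2}$ by (2.2). Therefore $D_Z(0)\ge(4\pi^2e)^{-N}Q_Z(0)$, and $4\pi^2e<e^5$.

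For ii), the zeros of $f$ are at least double. By (2.3) and (F2), $f(0)\le(1+\|v\|)e^{2N}Q_Z(0)$. Now apply i). ∎

Let $w=\sum_jb_j\boldsymbol\delta_{z_j}\ge0$ have exactly $N$ atoms and support $Z$. Let $\psi_j^*$ be the dual basis of the $\psi(z_j)$ in their span. Then $\|\psi_j^*\|^{-2}=D_{Z\setminus\{z_j\}}(z_j)$, and the pseudo-inverse of $A_w$ is

$$A_w^+=\sum_jb_j^{-1}\psi_j^*\otimes\psi_j^*.$$

The smallest positive eigenvalue $\mu(w)$ of $A_w$ thus satisfies

$$\max_j\frac{\|\psi_j^*\|^2}{b_j}\le\frac1{\mu(w)}\le\sum_j\frac{\|\psi_j^*\|^2}{b_j}.\tag{2.6}$$

In particular, Lemma 2.3 gives

$$\mu(w^\dagger)\ge N^{-1}e^{-5N}\sigma\ge e^{-6N}\sigma.\tag{2.7}$$

**Lemma 2.4.** *Let $w\in\mathcal M_+$ have at most $N$ atoms, and suppose that $\rho:=\|X(w^\dagger-w)\|<e^{-11N}\sigma$. Then $w\in\mathcal M_{w^\dagger}$ and*

$$d_H(\operatorname{supp}w,\operatorname{supp}w^\dagger)\le e^{11N}\rho/\sigma .$$

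*Proof.* Put $A=A_{w^\dagger}$, $A'=A_w$ and $\eta=\|A-A'\|_{\rm HS}$. By (2.5) and (2.7), $\eta\le\sqrt2\rho\le\mu(w^\dagger)/3$. By Weyl's inequality, the $N$th eigenvalues of both operators are at least $\mu_0:=\frac23\mu(w^\dagger)\ge2\eta$. In particular $w$ has $N$ atoms.

Let $P$ and $P'$ project onto the ranges of $A$ and $A'$. Since $(\mathrm{Id}-P)A'=(\mathrm{Id}-P)(A'-A)$, we have $\|(\mathrm{Id}-P)P'\|\le\eta/\mu_0\le1/2$.

Let $Z=\operatorname{supp}w^\dagger$, let $z\notin Z$ be an atom of $w$, and put $b=(\mathrm{Id}-P)\psi(z)$. Then $\|P'b\|\le\|b\|/2$, and

$$(\mathrm{Id}-P')b=-(\mathrm{Id}-P')P\psi(z)=-(\mathrm{Id}-P')(A-A')A^+\psi(z).$$

Hence $\|b\|\le2\eta\|A^+\psi(z)\|$. We also have $|\langle\psi_j^*,\psi(z)\rangle|\le\|\psi_j^*\|D_{Z\setminus\{x_j\}}(z)^{1/2}$. With (2.6), this gives

$$D_Z(z)^{1/2}\le\frac{2\eta}{\mu_0}\sum_jD_{Z\setminus\{x_j\}}(z)^{1/2}.$$

Apply Lemma 2.3 i) to both sides and divide by $Q_Z(z)^{1/2}$. We find

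$$\min\{\sqrt N,\operatorname{dist}(z,Z)\}\le2N^{3/2}e^{7N/2}\frac{\eta}{\mu_0}\le3\sqrt2\,N^{3/2}e^{19N/2}\frac\rho\sigma\le e^{11N}\frac\rho\sigma<1.$$

This bounds $\operatorname{dist}(z,Z)$. The same argument applies with the two measures exchanged. ∎

## 3 Iterative regularization

**Dual problem.** The dual of minimizing $R$ on $\mathcal M_+$ subject to $Xw=y_\delta$ is

$$\max_{v\in\mathcal C}\ \langle y_\delta,v\rangle,\qquad\mathcal C=\{v\in\mathcal Y: X^*v\le1\text{ on }\mathbb G\}.$$

For exact data it has a solution whose norm is bounded in terms of $N$ alone. The proof adapts the sum-of-squares certificates of Prony's method [18].

**Lemma 3.1.** *There is $\bar v\in\mathcal C$ with $\langle\bar v,Xw^\dagger\rangle=R(w^\dagger)$ and $\|\bar v\|\le\sqrt{2N}$.*

*Proof.* Let $P=P_{\operatorname{supp}w^\dagger}$, so that $\|P\|_{\rm HS}=\sqrt N$. For $w\in\mathcal M_+$ we have $R(w)\ge\operatorname{tr}(PA_w)$, with equality at $w^\dagger$. By (2.5),

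$$R(w)\ge R(w^\dagger)-\sqrt{2N}\,\|X(w-w^\dagger)\|.$$

The function $V(y)=\inf_{w\in\mathcal M_+}\{R(w)+\sqrt{2N}\|Xw-y\|\}$ is convex and $\sqrt{2N}$-Lipschitz on $\mathcal Y$. The last inequality shows that $V(Xw^\dagger)=R(w^\dagger)$. Any $\bar v\in\partial V(Xw^\dagger)$ has norm at most $\sqrt{2N}$ and satisfies

$$R(w)\ge V(Xw)\ge R(w^\dagger)+\langle\bar v,X(w-w^\dagger)\rangle .$$

Taking $w=w^\dagger+\boldsymbol\delta_x$ gives $\bar v\in\mathcal C$. Taking $w=0$ then gives the equality. ∎

**Dual ascent.** The algorithm is as follows.

> **Algorithm 1 (dual ascent).** Given steps $\gamma_k>0$, set $v_0=0$ and $w_0=0$. For $k=1,2,\dots$, compute
> $$w_k\in\arg\min_{w\in\mathcal M_+}\Big\{R(w)-\langle v_{k-1},Xw\rangle+\frac{\gamma_k}2\|Xw-y_\delta\|^2\Big\},$$
> $$v_k=v_{k-1}+\gamma_k(y_\delta-Xw_k).$$

Minimizers exist by weak* compactness. Indeed, the objective is coercive in the mass, and it is weak* lower semicontinuous because $X^*$ takes values in $C_0(\mathbb G)$. We write

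$$t_k=\sum_{l\le k}\gamma_l,\qquad r_k=y_\delta-Xw_k,\qquad f_k=1-X^*v_k,\qquad G_k=\int f_k\,dw^\dagger .$$

The optimality conditions say that $f_k\ge0$, and that $f_k=0$ on $\operatorname{supp}w_k$. Hence $G_k\ge0$, $v_k\in\mathcal C$, and

$$\langle Xw_k,v_k-v\rangle\ge0\qquad\text{for all }v\in\mathcal C.\tag{3.1}$$

In other words, $v_k$ is the projection of $v_{k-1}+\gamma_ky_\delta$ onto $\mathcal C$. The following estimates are of a standard type for proximal iterations [5, 21].

**Lemma 3.2.** *The sequence $\|r_k\|$ is nonincreasing, and*

$$G_{k-1}-G_k\ge\gamma_k\|r_k\|\,(\|r_k\|-\delta).\tag{3.2}$$

*If $t_k\delta\le1$, then*

$$t_k\|r_k\|\le\sqrt{3N},\qquad\|v_k-t_k\varepsilon\|\le4\sqrt N.\tag{3.3}$$

*Proof.* Adding (3.1) at indices $k$ and $k-1$ gives $\langle r_{k-1}-r_k,r_k\rangle\ge0$. So $\|r_k\|\le\|r_{k-1}\|$.

Put $F_k=\langle y_\delta,\bar v-v_k\rangle=G_k+\langle\varepsilon,\bar v-v_k\rangle$. Using (3.1) with $v=v_{k-1}$ and with $v=\bar v$, we get

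$$F_{k-1}-F_k\ge\gamma_k\|r_k\|^2,$$

$$\|v_{k-1}-\bar v\|^2-\|v_k-\bar v\|^2\ge2\gamma_kF_k+\gamma_k^2\|r_k\|^2 .$$

The first inequality implies (3.2). Together with the monotonicity of $\|r_k\|$, the two inequalities show that $2t_kF_k+t_k^2\|r_k\|^2+\|v_k-\bar v\|^2$ is nonincreasing. Its initial value is $\|\bar v\|^2$. Completing the square gives

$$2t_kG_k+t_k^2\|r_k\|^2+\|v_k-\bar v-t_k\varepsilon\|^2\le2N+t_k^2\delta^2 ,$$

and (3.3) follows. ∎

## 4 Model consistency of iterative regularization

The argument of [1] keeps the dual iterate close to a limit that is assumed nondegenerate. We do not use the limit. We use only the identity

$$v_k=X\nu_k+t_k\varepsilon,\qquad\nu_k=t_kw^\dagger-\sum_{l\le k}\gamma_lw_l\in\mathcal N.\tag{4.1}$$

All earlier iterates enter (4.1) with the same sign. So a nonnegative test function that vanishes at the true spikes removes both the signal and the history from the estimate. The next lemma builds such a function from any $N+1$ points.

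### 4.1 A test function

**Lemma 4.1.** *For any distinct $z_1,\dots,z_{N+1}\in\mathbb G$ there is $u$ of the form (2.4) such that*

$$\sum_j\alpha_j=1,\qquad\Phi^*u\ge0,\qquad\Phi^*u(x_j)=0\ \ (j\le N),\qquad\|u\|\le K/2 .$$

*Proof.* **Step 1: counting zeros.** If the coefficients in (2.4) are not all zero, then $p=\Phi^*u$ is not identically zero. We claim that it has at most $2N$ zeros in $\mathbb G$, counted with multiplicity.

On the line, $p$ is a combination of the functions $e^{-(x-z_j)^2}$, $j\le N+1$, and $xe^{-(x-z_j)^2}$, $j\le N$. The claim follows from (F1) applied to $e^{x^2}p$.

On the circle, the total multiplicity is even. Suppose it is at least $2N+2$. Following Sturm's argument, run the heat equation backward: for small $s>0$, put

$$p_s(x)=\int e^{s\omega^2}u(\omega)e^{i\omega x}d\varrho,\qquad\text{so that}\quad\partial_sp_s=-p_s''.$$

At a zero $x_0$ of $p$ of order $m$, Taylor's formula gives

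$$s^{-m/2}p_s(x_0+\sqrt s\,x)\longrightarrow\frac{p^{(m)}(x_0)}{m!}H_m(x/2)\qquad(s\to0).$$

The Hermite polynomial $H_m$ has $m$ simple real zeros. So we can fix $s>0$ such that $p_s$ changes sign at least $2N+2$ times per period.

Now $p_s$ is the periodization of a function

$$\sum_{j\le N+1}(\alpha_j'+\beta_j'x)e^{-(x-z_j)^2/(1-4s)},\qquad\beta'_{N+1}=0 .$$

Keep only $M$ consecutive translates in this periodization. The resulting function approximates $p_s$ to any fixed accuracy on all but $O(1)$ of the corresponding $M$ periods. It therefore has at least $(M-O(1))(2N+2)$ sign changes. By (F1) it has fewer than $M(2N+1)$ zeros. This is a contradiction for large $M$, and the claim is proved.

**Step 2: construction.** There are $2N+1$ coefficients, so some nonzero choice satisfies $p(x_j)=p'(x_j)=0$ for all $j\le N$. By Step 1 these zeros are exactly double, and there are no others. After a change of sign, $p\ge0$.

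The Fourier transform of $p$ is a positive multiple of $e^{-\omega^2/4}u(\omega)$. Hence $u(0)=\sum_j\alpha_j>0$, and we normalize it to $1$. The positivity of $p$ then gives $|u(\omega)|\le e^{\omega^2/4}$ on $\Gamma$.

**Step 3: the norm.** By Step 2, $|u|\le e^N$ on every set $\Sigma_\omega$. Lemma 2.1 and (2.2) yield

$$\|u\|^2\le9^Ne^{2N}\int9^{2\sqrt N|\omega|}d\varrho\le2\cdot9^Ne^{2N}e^{4N\log^29}\le2e^{23.6N}\le\tfrac14e^{26N}.\qquad∎$$

### 4.2 The interval of model consistency

**Theorem 4.2 (Model consistency of dual ascent).** *Assume (A), and let $K=e^{13N}$. For any positive steps and any noise with $\|\varepsilon\|\le\delta$, the iterates of Algorithm 1 satisfy the following.*

*i) If $t_k\delta\le1/K$, then $w_k$ is supported on at most $N$ points.*

*ii) If in addition $t_k\ge K/\sigma$, then $w_k\in\mathcal M_{w^\dagger}$ and*

$$d_H(\operatorname{supp}w_k,\operatorname{supp}w^\dagger)\le\frac K{\sigma t_k}.$$

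*Proof.* i) Suppose that $f_k$ has $N+1$ distinct zeros $z_j$, and take $u$ from Lemma 4.1. Since $f_k\ge0$, we have $\Phi^*v_k(z_j)=1$ and $(\Phi^*v_k)'(z_j)=0$. Thus

$$\langle u,v_k\rangle=\sum_j\alpha_j=1 .$$

On the other hand, $\langle u,\Phi\nu_k\rangle=\int\Phi^*u\,d\nu_k\le0$, because $\nu_k\in\mathcal N$. By (4.1) and (3.3), $\|X\nu_k\|\le4\sqrt N$. Lemma 2.2 now gives

$$1\le\langle u,\ t_k\varepsilon+X\nu_k-\Phi\nu_k\rangle\le\frac K2\Big(\frac1K+4\sqrt Ne^{-30N}\Big)<1 .$$

This contradiction shows that $f_k$ has at most $N$ zeros. They contain the support of $w_k$.

ii) By (3.3),

$$\|X(w^\dagger-w_k)\|\le\|r_k\|+\delta\le3\sqrt N/t_k<e^{2N}/t_k\le e^{-11N}\sigma .$$

The conclusion follows from i) and Lemma 2.4. ∎

**Remark.** The condition in i) involves neither the positions nor the amplitudes. With exact data, no iterate ever has more than $N$ atoms.

The first iterate with $\gamma_1=1/\lambda$ is an arbitrary solution of $(P_{\lambda,\delta})$. This gives the following consequence.

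**Corollary 4.3 (Variational regularization).** *Assume (A), and let $\lambda>0$ satisfy $\lambda\ge K\delta$. Then every solution of $(P_{\lambda,\delta})$ is supported on at most $N$ points. If also $\lambda\le\sigma/K$, it has exactly $N$ atoms, and its support is within Hausdorff distance $K\lambda/\sigma$ of $\operatorname{supp}w^\dagger$.*

## 5 Linear decay of the residual and the discrepancy principle

The interval in Theorem 4.2 depends on $N$ and $\sigma$, which are unknown in practice. We now show that the discrepancy principle

$$k_\delta=\min\{k\ge0:\ \|Xw_k-y_\delta\|\le\tau\delta\},\qquad\tau>1,$$

selects a model consistent iterate. The rate in (3.3) is too slow to guarantee stopping before time $1/(K\delta)$. However, the bound on the number of atoms implies an error bound, and hence a faster rate.

**Lemma 5.1.** *If $t_k\delta\le1/K$, then*

$$\sigma G_k\le12\sqrt N\,e^{13N}\|X(w^\dagger-w_k)\|^2 .$$

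*Proof.* By Theorem 4.2, the set $Z=\operatorname{supp}w_k$ has at most $N$ points. By (3.3), $1+\|v_k\|\le6\sqrt N$. With $A=A_{w^\dagger}$, Lemma 2.3 ii) gives

$$G_k\le6\sqrt Ne^{7N}\int D_Z\,dw^\dagger=6\sqrt Ne^{7N}\operatorname{tr}\big((\mathrm{Id}-P_Z)A\big).$$

Since $\mu(w^\dagger)A\preceq A^2$ and $(\mathrm{Id}-P_Z)A_{w_k}=0$,

$$\mu(w^\dagger)\operatorname{tr}\big((\mathrm{Id}-P_Z)A\big)\le\|(\mathrm{Id}-P_Z)A\|_{\rm HS}^2\le\|A-A_{w_k}\|_{\rm HS}^2 .$$

Now use (2.5) and (2.7). ∎

We impose the step size condition

$$\gamma_1\|y_\delta\|\le1,\qquad\gamma_k\le t_{k-1}\ \ (k\ge2),\qquad t_k\to\infty.\tag{5.1}$$

It allows constant steps, as well as steps that double $t_k$ at every iteration.

**Theorem 5.2 (Model consistency of the discrepancy principle).** *Assume (A) and (5.1). Let $\tau>1$ and*

$$0<\delta\le\frac{\tau-1}{\tau^2}\,\frac{\sigma}{K^5}.\tag{5.2}$$

*Then, for every noise with $\|\varepsilon\|\le\delta$, the following hold.*

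*i) The index $k_\delta$ is finite, and no iterate up to $k_\delta$ has more than $N$ atoms.*

*ii) The output satisfies $w_{k_\delta}\in\mathcal M_{w^\dagger}$ and*

$$d_H(\operatorname{supp}w_{k_\delta},\operatorname{supp}w^\dagger)\le K\tau\delta/\sigma .$$

*iii) For $0\le j<k<k_\delta$,*

$$(1-1/\tau)\,\sigma\,(t_k-t_j)\,\|r_k\|^2\le K^2\|r_j\|^2 .\tag{5.3}$$

*Proof.* Put $T=1/(K\delta)$ and $\vartheta=1-1/\tau$.

**Step 1: (5.3) holds when $t_k\le T$.** Let $j<k<k_\delta$. For $l\le k$ we have $\|r_l\|>\tau\delta$. So (3.2) and the monotonicity of the residual give

$$G_{l-1}-G_l\ge\vartheta\gamma_l\|r_l\|^2\ge\vartheta\gamma_l\|r_k\|^2\qquad(j<l\le k).$$

Summing, and using $G_k\ge0$, we get $\vartheta(t_k-t_j)\|r_k\|^2\le G_j$. Also $\|X(w^\dagger-w_j)\|\le2\|r_j\|$. Lemma 5.1 therefore gives

$$\sigma G_j\le48\sqrt NK\|r_j\|^2\le K^2\|r_j\|^2 ,$$

which proves (5.3) in this case.

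**Step 2: the rule stops by time $T$.** We have $\|A_{w^\dagger}\|_{\rm HS}\ge\max_ja_j\ge\sigma$. By (2.5) and (5.2), $\|y_\delta\|\ge\sigma/\sqrt2-\delta\ge\sigma/2$. Hence $t_1\le2/\sigma\le T/4$.

Let $j$ be the last index with $t_j\le T/4$, and let $k$ be the last index with $t_k\le T$. By (5.1), $t_j>T/8$ and $t_k>T/2$. Suppose that $k_\delta>k$, possibly $k_\delta=\infty$. Then Step 1 and (3.3) give

$$\vartheta\sigma\,\frac T4\,\delta^2<K^2\,\frac{3N}{(T/8)^2}.$$

It follows that

$$\delta>\frac{\vartheta\sigma}{768\,N K^5}.$$

To contradict (5.2), we repeat this computation with the smaller constant $48\sqrt NK$ obtained in Step 1, in place of $K^2$. This gives

$$\delta>\frac{\vartheta\sigma}{768\cdot48\,N^{3/2}K^4}\ge\frac{\vartheta\sigma}{K^5},$$

because $36864\,N^{3/2}\le e^{13N}$. This contradicts (5.2), so $t_{k_\delta}\le T$. Theorem 4.2 i) and Step 1 now prove i) and iii).

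**Step 3: the output.** By (5.2),

$$\|X(w^\dagger-w_{k_\delta})\|\le2\tau\delta\le2\sigma/K^5<e^{-11N}\sigma .$$

Lemma 2.4 proves ii), since $2e^{11N}\le K$. ∎

**Remark.** With a constant step $\gamma$, inequality (5.3) shows that the residual halves at least every $\lceil4K^2/(\vartheta\gamma\sigma)\rceil$ iterations until the rule stops. For a fixed signal and step, this gives $k_\delta=O(\log(1/\delta))$. The linear decay holds from the first iteration, and the manifold is curved. The local linear analysis in [1] concerns affine manifolds after identification.

## 6 Sharpness and examples

### 6.1 Optimality of the noise threshold

The lower bound uses moment matching, as in [14, 22]. We apply it only to the neighbors of one spike.

**Proposition 6.1.** *There is $w'\in\mathcal M_+$ supported on at most $N-1$ points such that $\|X(w^\dagger-w')\|\le e^{2N}\sigma$.*

*Consequently, if $\delta\ge e^{2N}\sigma$, then $y_\delta=Xw'$ is admissible data for both $w^\dagger$ and $w'$, and no method can count the atoms correctly for both. For these data, no iterate of Algorithm 1 lies in $\mathcal M_{w^\dagger}$.*

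*Proof.* Let $j$ attain the minimum in the definition of $\sigma$. Let $I$ be the set of indices $l\ne j$ with $|x_l-x_j|<\sqrt N$, and put $m=|I|$. On the circle, lift these points to an interval centered at $x_j$.

Let $w_c$ be the part of $w^\dagger$ carried by $x_j$ and these $m$ points. Define $w'$ by replacing $w_c$ with its Gauss quadrature. The polynomial $q(x)=\prod_{l\in I}(x-x_l)$ satisfies $\int q^2dw_c=N^m\sigma$.

For $g=\Phi^*v$ with $\|v\|\le1$, Cauchy's estimate on circles of radius $\sqrt N$ and (2.3) give $|g^{(2m)}|/(2m)!\le e^{2N}N^{-m}$. By (F3),

$$|\langle v,\Phi(w^\dagger-w')\rangle|\le e^{2N}\sigma ,$$

which proves the bound.

The last assertion is Theorem 4.2 i) for $w'$ with zero noise. If $w'=0$, all iterates vanish. ∎

### 6.2 Finitely many Fourier coefficients

Let $w^\dagger$ be a positive measure with $N$ atoms on $\mathbb R/2\pi\mathbb Z$, and let $n\ge N$ be a known bound. We observe

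$$y_l=\hat w^\dagger(l)+\varepsilon_l,\qquad|l|\le f_c,$$

where $\varepsilon_{-l}=\overline{\varepsilon_l}$ and $(2f_c+1)^{-1}\sum_l|\varepsilon_l|^2\le\delta_0^2$. Put

$$\sigma_c=\min_ja_j\prod_{l\ne j}\min\{1,f_c|x_j-x_l|/n\}^2 .$$

**Corollary 6.2.** *Let $f_c\ge40n$. Give the $l$th coefficient the weight $e^{-400nl^2/f_c^2}$ in the squared norm, with the weights normalized to sum to one over $\mathbb Z$. Run Algorithm 1 with steps satisfying (5.1), and stop it by the discrepancy principle with $\tau=2$ and $\delta=5n^{1/4}\delta_0$.*

*i) If $0<\delta_0\le e^{-76n}\sigma_c$, the output has exactly $N$ atoms.*

*ii) If $\delta_0\ge e^n\sigma_c$, some admissible data are the exact data of a nonnegative measure with fewer atoms.*

*Proof.* i) Put $h=40\sqrt n/f_c$ and dilate the circle by $1/h$. This is the setting of Section 2 with $\Omega=40\sqrt n$, and (A) holds. By (2.1),

$$\|\varepsilon\|^2\le(4\pi)^{-1/2}h(2f_c+1)\delta_0^2\le25\sqrt n\,\delta_0^2=\delta^2 .$$

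The dilated signal has $\sigma\ge1600^{-n}\sigma_c$. Since $20n^{1/4}1600^ne^{65n}\le e^{76n}$, condition (5.2) holds, and Theorem 5.2 applies.

ii) Repeat the proof of Proposition 6.1 on the original circle, with radius $n/f_c$ in place of $\sqrt N$. Use the test functions $g(x)=\cos(lx+\phi)$ with $|l|\le f_c$ and $\phi\in\mathbb R$. Each observed coefficient changes by at most $n^{2m}\sigma_c/(2m)!\le e^n\sigma_c$. ∎

### 6.3 Comparison with variational regularization

Theorem 5.2 works with one value of $\tau$ for all signals. This is false for $(P_{\lambda,\delta})$.

**Proposition 6.3.** *Consider Gaussian blur on the line. Let $\tau>1$, $N>8\tau^2$ and $w^\dagger=\sum_{j=1}^N\boldsymbol\delta_{3j}$. For all sufficiently small $\delta>0$ there is noise of norm $\delta$ with the following property. For every $\lambda>0$, any solution of $(P_{\lambda,\delta})$ with residual at most $\tau\delta$ has more than $N$ points in its support.*

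*Proof.* Here $X=\Phi$. Let $E$ be the span of the independent vectors $\varphi(x_j),\varphi'(x_j)$, $j\le N$. Since $\varphi(x)\to0$ weakly as $x\to\infty$, we can fix $x_0$ such that the projection of $\varphi(x_0)$ onto $E$ has norm less than $1/(2\tau+2)$. Take $\varepsilon=\delta\varphi(x_0)$.

Suppose that, along a sequence $\delta\to0$, there are solutions $w$ with at most $N$ atoms and residual $r=y_\delta-Xw$ of norm at most $\tau\delta$. Then $\|X(w^\dagger-w)\|\le(\tau+1)\delta$. By Lemma 2.4, $w$ eventually has $N$ atoms $z_j$, with $z_j\to x_j$.

The vector $X(w^\dagger-w)$ lies in the span of the $\varphi(x_j)$ and the divided differences of $\varphi$ at $x_j,z_j$. This span converges to $E$. For small $\delta$ we therefore have $|\langle\varphi(x_0),X(w^\dagger-w)\rangle|\le\delta/2$, and so $X^*r(x_0)\ge\delta/2$.

Optimality gives $X^*r\le\lambda$, with equality at each $z_j$. The $z_j$ are eventually at least $2$ apart, so $\|\sum_j\varphi(z_j)\|^2\le2N$. Hence

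$$\frac{N\delta}2\le N\lambda=\Big\langle r,\sum_j\varphi(z_j)\Big\rangle\le\tau\delta\sqrt{2N}.$$

This gives $N\le8\tau^2$, a contradiction. ∎

## 7 Conclusions

For positive spikes in one dimension under Gaussian blur, early-stopped dual ascent is model consistent without a separation or source condition. The discrepancy principle finds a suitable iterate. For each signal, the admissible noise level agrees with the limit for any method up to a factor exponential in $N$.

The numerical constants have not been optimized and are too large for practical use. We have not determined the best dependence on $N$. The analysis assumes that the subproblems are solved exactly, and it does not cover signed spikes, higher dimensions, or the unweighted norm on Fourier coefficients.
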